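\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ph}{\widehat{P}}

\title{Learning Reachability Certificates by Restarting at the Worst State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{ranking supermartingale (RSM)} proves that a policy in a \emph{Markov
decision process (MDP)} reaches its target almost surely. Can such a proof be
obtained from samples? Akshay, Bansal and Mahla showed that it cannot in general,
but that an expected hitting-time RSM can be learned once a lower bound $p_{\min}$
on the nonzero transition probabilities is known. We give a short proof of their
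learning theorem. We let the empirical model restart at its worst state, so that
its expected hitting time is an RSM for the true MDP by a one-line comparison. The
only statistical step is a union bound over unseen transitions. The proof uses
$O(|S|\,p_{\min}^{-1}\log(2|S|/\delta))$ samples for state space $S$ and failure
probability $\delta$. It thereby removes the exponential dependence on the distance
to the target, whose necessity had been left open. The model can also be made as
accurate as desired at polynomial cost.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent that acts in a stochastic environment often has a simulator of it but no
table of transition probabilities. Suppose that a policy has been chosen, and that
we want a proof that it reaches a target set $T$ with probability one. A
\emph{ranking supermartingale} (RSM) is such a proof. It is a nonnegative function
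of the state whose expectation drops by a fixed amount at each step taken outside
$T$. The difficulty is that this expectation refers to probabilities that we can
only sample.

\citet{abm} studied this problem for finite MDPs. They showed that no sample budget
depending only on the size of the MDP and the confidence is enough. Their main
result, Theorem~8, is that a known bound $p_{\min}$ on the nonzero probabilities
restores learnability. If $T$ is reached almost surely from all states, then with
probability $1-\delta$ one can learn a model whose expected hitting-time function
is an RSM for the true MDP. The number of samples is polynomial in
\begin{equation}
\label{eq:params}
|S|,\qquad |A|,\qquad D/(p_{\min}/2)^{D},\qquad \log(1/\delta),
\end{equation}
where $S$ and $A$ are the state and action sets, and $D$ is the largest graph
distance from a state to $T$ under the policy.

Their proof, the only one we know of, is by perturbation. It bounds hitting times
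by cutting trajectories into blocks of length $D$, checks that shortest paths keep
enough probability in an approximate model, and bounds the lost drift by the model
error times the largest hitting time. It then calls a model-learning theorem with
an exponentially small error.

We replace these estimates by a comparison. Every sampled transition has true
probability at least $p_{\min}$, so the empirical kernel $\Ph$ always satisfies
$p_{\min}\Ph\le P$ entrywise. Thus we know for certain where a $p_{\min}$ fraction
of each row of the true kernel $P$ goes. Our model sends the rest to the state with
the largest hitting time. The true MDP can do no worse, and so the certificate is
valid for it, however large its values are.

\paragraph{Our Results.}
\begin{enumerate}
\item \textbf{A short proof of the learning theorem.} A lemma on restarts and a
union bound prove the theorem, with a sample bound independent of $D$
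(Section~\ref{sec:positive}). The argument uses no distance function, hitting-time
bound, perturbation estimate or model-learning theorem.
\item \textbf{Accurate models.} The original proof also produces a model close to
the true one. Our learner does the same, for any prescribed accuracy, after one
application of Hoeffding's inequality (Theorem~\ref{thm:main}(b)).
\item \textbf{Impossibility without $p_{\min}$.} One pair of three-state MDPs gives
the negative results for both learning and verification
(Section~\ref{sec:negative}). This part is independent of the others.
\end{enumerate}

\paragraph{Related Work.}
RSMs descend from the drift criterion of \citet{foster}; see \citet{cs} for their
use in verification. Almost-sure reachability in a finite system depends only on
its graph \citep{hsp}, and \citet{fixedpoint} certify qualitative reachability with
graph-based ranking functions. Using $p_{\min}$ to decide that all successors have
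been seen, and treating unassigned probability mass pessimistically, are techniques
of statistical model checking \citep{akw}.

The ingredients of our lemma are also known. The formula for the hitting time of a
chain with restart is a case of Theorem~2.1 of \citet{apz}, which we recheck below.
\citet{abate} turn discounted value functions of the true MDP into supermartingale
certificates. Moving uncertain mass to the worst state is the step of robust dynamic
programming \citep{iyengar,neg} for a contamination set \citep{wz}, and its relation
to discounting appears in \citet{whp}. Our contribution is to combine these ideas
with the inequality $p_{\min}\Ph\le P$ to obtain the learning theorem.

\section{Preliminaries}
\label{sec:prelim}

Fix a finite MDP $M=(S,A,P,s_0)$, a policy $\pi:S\to A$ and a target
$T\subseteq S$, and put $n=|S|$. We write $P(s,t)=P(t\mid s,\pi(s))$ for the matrix
of the induced chain, and likewise for other kernels. For a stochastic matrix $K$ on
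$S$, let $Kf(s)=\sum_t K(s,t)f(t)$, and let $\E^K_s$ denote expectation for the
chain $(X_k)$ with matrix $K$ and $X_0=s$. The \emph{hitting time} is
$H=\inf\{k\ge0: X_k\in T\}$.

The learner knows $S$, $A$, $\pi$ and $T$. A \emph{sample} is an independent draw
from $P(\cdot\mid s,a)$ at a pair $(s,a)$ of its choice. This is the access required
by the model-learning step of \citet{abm}; see also Remark~\ref{rem:access}. A
\emph{learned model} is an MDP $M'=(S,A,P',s_0)$ computed from samples. It is an
\emph{$\eta$-approximation} of $M$ if
$\sum_{s,a,t}|P(t\mid s,a)-P'(t\mid s,a)|\le\eta$.

\begin{definition}
For $\varepsilon>0$, a function $V:S\to[0,\infty)$ is an \emph{$\varepsilon$-RSM}
for $(M,\pi)$ if $PV\le V-\varepsilon$ on $S\setminus T$. It is an \emph{RSM} if
this holds for some $\varepsilon>0$. An \emph{expected hitting-time certificate} is
an RSM for $(M,\pi)$ of the form $V(s)=\E^{P'}_s[H]$ for a learned model $M'$.
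\end{definition}

We recall the textbook first-step characterization of hitting times, which also
shows that RSMs are sound.

\begin{lemma}
\label{lem:standard}
Let $K$ be a stochastic matrix and let $V:S\to[0,\infty)$ satisfy $KV\le V-1$ off
$T$. Then $\E^K_s[H]\le V(s)$ for all $s$. Equality holds if $KV=V-1$ off $T$ and
$V=0$ on $T$.
\end{lemma}

\begin{proof}
Induction on $k$ gives
$V(s)\ge\E^K_s[\min(H,k)]+\E^K_s[V(X_k)\one_{H>k}]$, with equality in the second
case. Hence $\E^K_s[H]\le V(s)<\infty$. Since $V$ is bounded, the last term then
tends to $0$ as $k\to\infty$.
\end{proof}

\section{Learning RSMs without $p_{\min}$}
\label{sec:negative}

We first show why a bound on the probabilities is needed. Two MDPs can look alike
for a long time and still have no certificate in common. The result below contains
Theorem~3 and Corollary~2 of \citet{abm}, and its proof is the two-point method of
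\citet{lecam}.

\begin{theorem}
\label{thm:negative}
Let $0<r\le1/2$ and $0<\delta<1/2$. Consider the MDPs with three states and one
action in which all nonzero probabilities are at least $r$ and $T$ is reached almost
surely from all states. Suppose that on each of them an algorithm takes at most $N$
samples and, with probability at least $1-\delta$, outputs an RSM. Then
$(1-r)^N\le2\delta$. The same holds for an algorithm that decides whether a given
function is an RSM. In particular, no finite $N$ works for all $r$.
\end{theorem}

\begin{proof}
Let $S=\{x,y,g\}$ and $s_0=x$, with $T=\{g\}$ absorbing. The states $x$ and $y$ stay
in place with probability $1-r$. Otherwise they move one step along $x\to y\to g$ in
$M_1$, and along $y\to x\to g$ in $M_2$. A nonnegative $V$ is an RSM for $M_1$
exactly when $V(x)>V(y)>V(g)$, and for $M_2$ exactly when $V(y)>V(x)>V(g)$. So no
output of a learner is right for both MDPs, and neither is any verdict on the
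candidate $(V(x),V(y),V(g))=(2,1,0)$.

Run the algorithm on both MDPs with the same internal randomness, and let a common
coin decide whether the $i$th sample stays in place. With probability $(1-r)^N$ all
$N$ coins say to stay. The two outputs then agree, so one is wrong. The two error
probabilities therefore sum to at least $(1-r)^N$.
\end{proof}

We use this pair instead of the family in Figure~1 of \citet{abm} because the fixed
function $(2,1,0)$ is an RSM for every member of that family whose rare transition
has positive probability.

\begin{remark}
\label{rem:access}
Theorem~\ref{thm:negative} also covers learners that can only reset to $s_0$ and
step forward. The positive theorem, here and in \citet{abm}, needs queries at chosen
states. Indeed, if we take $s_0=g$ and $r=1/2$ above, no trajectory from $s_0$
distinguishes $M_1$ from $M_2$.
\end{remark}

\section{Learning RSMs with $p_{\min}$}
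\label{sec:positive}

From now on the learner knows a number $p_{\min}>0$ such that each transition
probability of $M$ is either $0$ or at least $p_{\min}$. We first turn an entrywise
lower bound on $P$ into a certificate (Lemma~\ref{lem:restart}), and then read such
a bound off the samples (Theorem~\ref{thm:main}).

\subsection{The Restart Certificate}

Let $R$ be a stochastic matrix on $S$ and let $0<\lambda<1$. With the convention
$\lambda^\infty=0$, put
\begin{equation}
\label{eq:restart}
u(s)=\E^R_s[\lambda^H],\qquad
z\in\operatorname*{arg\,min}_{s\in S}u(s),\qquad
P'(s,t)=\lambda R(s,t)+(1-\lambda)\one_{t=z}.
\end{equation}
Thus $P'$ follows $R$ with probability $\lambda$, and otherwise restarts at $z$.

\begin{lemma}
\label{lem:restart}
Suppose that every state has a path to $T$ under $R$, and that $\lambda R\le P$
entrywise. Then
\[
V(s):=\frac{1-u(s)}{(1-\lambda)\,u(z)}
\]
equals $\E^{P'}_s[H]$ for all $s$, and $V$ is a $1$-RSM for $(M,\pi)$.
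\end{lemma}

\begin{proof}
The paths to $T$ give $0<u\le1$, and $u=1$ on $T$. So $V$ is nonnegative, vanishes
on $T$, and is largest at $z$. Off $T$, conditioning on the first step gives
$u=\lambda Ru$. Hence $P'u=u+(1-\lambda)u(z)$ there, which says that $P'V=V-1$. By
Lemma~\ref{lem:standard}, $V$ is the expected hitting time under $P'$. Finally,
$P-\lambda R$ is nonnegative with row sums $1-\lambda$, so off $T$
\[
PV=\lambda RV+(P-\lambda R)V\le\lambda RV+(1-\lambda)V(z)=P'V=V-1.\qedhere
\]
\end{proof}

\subsection{The Learning Theorem}

The learner has two parameters, $m$ and $\lambda$. It samples each pair
$(s,\pi(s))$ exactly $m$ times and forms the matrix $\Ph$ of observed frequencies.
If some state has no path to $T$ under $\Ph$, it reports failure. Otherwise it
returns the model \eqref{eq:restart} for $R=\Ph$, together with its expected
hitting-time function $V$. Rows for unsampled actions are arbitrary. Finding $u$,
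and hence $z$ and $V$, amounts to solving the linear system $u=1$ on $T$ and
$u=\lambda\Ph u$ off $T$. This system is nonsingular because $\lambda<1$.

\begin{theorem}
\label{thm:main}
Suppose that $\pi$ reaches $T$ almost surely from all states of $M$. Let
$0<\delta<1$ and $p=\min(p_{\min},1/2)$.
\begin{enumerate}
\item[(a)] From $n\lceil p^{-1}\ln(n^2/\delta)\rceil$ samples one can learn, with
probability at least $1-\delta$, a model $M'$ whose expected hitting-time function
is a $1$-RSM for $(M,\pi)$.
\item[(b)] For any $0<\eta\le1$, one can require in addition that $M'$ be an
$\eta$-approximation of $M$, using
$O\bigl(n^3|A|^3\eta^{-2}p^{-2}\log(2n|A|/\delta)\bigr)$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}
Every state has a path to $T$ under $P$. By Lemma~\ref{lem:restart}, the certificate
is therefore valid whenever $\Ph$ has the same support as $P$ and $\lambda\Ph\le P$.

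(a) Take $\lambda=p$ and $m=\lceil p^{-1}\ln(n^2/\delta)\rceil$. If $\Ph(s,t)>0$,
then $P(s,t)\ge p\ge p\,\Ph(s,t)$, so $\lambda\Ph\le P$. The probability that some
transition in the support of $P$ goes unobserved is at most $n^2(1-p)^m\le\delta$.

(b) Take $\gamma=\eta/(3n|A|)$, $\lambda=1-\gamma$ and
$m=\lceil\ln(2n^2|A|/\delta)/(2\gamma^2p^2)\rceil$. Sample every pair $(s,a)$
exactly $m$ times, and use the restart at $z$ in every row. The inequality of
\citet{hoeffding} says that a frequency over $m$ independent trials differs from its
mean by more than $c$ with probability at most $2e^{-2mc^2}$. Apply it with
$c=\gamma p$ to the at most $n^2|A|$ nonzero entries of the kernel. Zero entries are
estimated exactly, so with probability at least $1-\delta$ all entries satisfy
\[
(1-\gamma)P\le\Ph\le(1+\gamma)P.
\]
The supports then agree, and $\lambda\Ph\le(1-\gamma^2)P\le P$. In each row,
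$\|P-\Ph\|_1\le\gamma$ and $\|\Ph-P'\|_1\le2\gamma$. The total error is thus at most
$3\gamma n|A|=\eta$.
\end{proof}

Part (a) proves Theorem~8 of \citet{abm}. If $D\ge1$, then
$1/p\le2/p_{\min}\le D/(p_{\min}/2)^D$, so our sample count is polynomial in the
quantities \eqref{eq:params}. If $D=0$, then $T=S$ and $V=0$ needs no samples. The
model constructed in their proof has the further property of being an
$\alpha$-approximation, for $\alpha=(p_{\min}/2)^D/(2D)$. Part (b) with
$\eta=\alpha$ provides this too, still with a number of samples polynomial in
\eqref{eq:params}.

In part (a) the inequality $\lambda\Ph\le P$ holds for every possible sample. That
learner therefore never returns an invalid certificate, even if the reachability
hypothesis is false.

\subsection{Hitting Times without Restart}

The proof is complete. We add two remarks on what happens when an approximate model
is used as it stands.

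\begin{remark}
At the accuracy $\alpha$, any approximation will do, as \citet{abm} show.
Lemma~\ref{lem:restart} can replace their block argument here as well. Let $D\ge1$
and $q=p_{\min}/2$, and let $K$ be the policy matrix of an $\alpha$-approximation.
Let $R$ choose one successor of each state under $P$, on a shortest path to $T$ if
the state is outside $T$. Since $\alpha\le q$, we have $qR\le K$. Apply
Lemma~\ref{lem:restart} with $K$ in place of $P$ and $\lambda=q$, so that
$u(z)=q^D$. By Lemma~\ref{lem:standard}, the function $h(s)=\E^K_s[H]$ is at most
$(q^{-D}-1)/(1-q)=\sum_{j=1}^Dq^{-j}\le Dq^{-D}$. Their perturbation step now gives
$Ph\le Kh+\alpha\max h\le h-\frac12$ off $T$.
\end{remark}

\begin{remark}
The uncorrected empirical model does need exponentially many samples. Let
$S=\{0,\dots,D\}$ and $T=\{0\}$, and let each $i\ge1$ move to $i-1$ or to $D$ with
equal probability. Take $m\le2^{D-4}$ samples per state. Let $f_i$ be the frequency
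of the move $i\to i-1$, let $Z=\prod_if_i$, and let $h(s)=\E^{\Ph}_s[H]$. Under
$\Ph$, each attempt to descend from $D$ succeeds with probability $Z$, so
$h(D)\ge1/Z$. As $\E[Z]=2^{-D}$, Markov's inequality gives $h(D)\ge2^{D-3}$ with
probability at least $7/8$. By symmetry of the binomial distribution,
$f_1\ge\frac12+\frac1{2m}$ with probability at least $1/4$. When both events occur,
either $h(D)=\infty$ or
\[
h(1)-Ph(1)=1-(f_1-\tfrac12)\,h(D)\le0.
\]
So $h$ fails to be an RSM with probability at least $1/8$.
\end{remark}

\section{Conclusion}

Under a known $p_{\min}$, seeing each transition once is enough to learn an expected
hitting-time certificate (Section~\ref{sec:positive}). For a fixed number $n\ge3$ of
states and $\delta\le1/4$, the resulting order $p_{\min}^{-1}\log(1/\delta)$ is
optimal, by Theorem~\ref{thm:negative} with extra target states added. With
$\lambda=p$, the certificate can be much larger than the true hitting time. We have
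not tried to find the best trade-off between its size and the number of samples.

\end{document}
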